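# Sequential Convexity without Biased Gradients: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of minimizing a sequentially convex function from noisy observations of its derivatives. Huh and Rusmevichientong showed that a projected gradient method has an average expected regret of $O(1/\sqrt T)$ over $T$ periods, although the function need not be convex. Their analysis treats the observations as biased gradients and follows the bias through a recursion over the coordinates. We give a proof that needs neither the bias nor the recursion. One exchange argument bounds the optimality gap by a fixed weighted sum of first-order terms, and the textbook bound for gradient descent on an interval controls each term separately. Our bound holds for all parameter values and is smaller than the one the original argument yields. It implies the constant in the original statement under a normalization that excludes no objective function, and we show that this constant is false without a normalization.

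## 1 Introduction

In many operations problems, a policy is described by one threshold per period, such as an order-up-to level or a protection level. The expected cost need not be jointly convex in these thresholds, but dynamic programming supplies a convex problem for each threshold once those of the later periods are optimal. Huh and Rusmevichientong (2014) formalized this structure as *sequential convexity*. Their main result, Theorem 3.1, states that updating all thresholds simultaneously by stochastic gradient steps gives an average expected regret of at most

$$
\frac{2nMBK(1+KM)^{n-1}}{\sqrt T}. \tag{1}
$$

Here $n$ is the dimension, $K$ is the longest side of the feasible box, $B$ bounds the gradient estimates, and $M$ measures the interaction between coordinates. (All our references to their paper are to the manuscript dated December 30, 2011.)

Their proof has four parts: (i) a regret theorem for convex optimization with biased gradients; (ii) a telescoping expansion of the objective; (iii) a second expansion, which bounds the bias in one coordinate by the regrets in the others; and (iv) the solution of the resulting recursion among $n$ average regrets. To our knowledge, no other proof of the theorem has appeared. Later work on related problems uses other hypotheses or specific models: Bhandari and Russo (2019) and Chen et al. (2024) study the landscape of policy optimization in Markov decision processes, and Yang and Huh (2024) study a multi-echelon inventory system.

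We replace parts (ii)–(iv) by one deterministic observation: after suitable first-order terms are subtracted from the objective, resetting the first incorrect coordinate to its optimal value never decreases the result. These terms involve exactly the derivatives that the algorithm estimates. No bias arises, and so part (i) gives way to the classical one-dimensional regret bound. The argument is self-contained.

The original statement needs two provisos, whichever proof is used. First, $B$ must control the gradient estimates and not only their means. The original proof uses an almost sure bound, and we need only a bound on second moments. Second, (1) can fail when $KM$ is small. We prove a bound for all $K$ and $M$, and deduce (1) exactly when $KM\ge 1/2$.

Section 2 recalls the one-dimensional bound. Section 3 states and proves the theorem. Section 4 gives the examples that force the two provisos, and Section 5 concludes.

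## 2 Preliminaries: Online Gradient Descent on an Interval

Zinkevich (2003) bounded the regret of projected gradient descent against an arbitrary sequence of linear losses. Flaxman et al. (2005) observed that this bound can be applied on each sample path to handle random gradient estimates. We need only the scalar case, whose short proof is included in Appendix A. Let $P_I$ denote the projection onto a compact interval $I$.

**Lemma 2.1 (Linear Regret; Zinkevich, 2003).** *Let $I$ have length at most $K$, let $g_1,\dots,g_T$ be real numbers, and let $\epsilon_1\ge\cdots\ge\epsilon_T>0$. If $x_1\in I$ and $x_{t+1}=P_I(x_t-\epsilon_tg_t)$, then every $x\in I$ satisfies*

$$
\sum_{t=1}^T g_t\,(x_t-x)\;\le\;\frac{K^2}{2\epsilon_T}+\frac12\sum_{t=1}^T\epsilon_t\,g_t^2 .
$$

## 3 An Exchange Argument for Sequentially Convex Functions

Let $\mathcal K=\mathcal K_n\times\cdots\times\mathcal K_1$ be a product of compact intervals, the longest of which has length $K>0$. Let $f:\mathcal K\to\mathbb R$ be continuous, with a minimizer $z^*$. For a function $f_i(z_i\mid z_{i-1},\dots,z_1)$ of the coordinates with index at most $i$, we write simply $f_i(z)$. Its derivative, or a chosen subgradient, in the variable $z_i$ is denoted by $f_i'(z)$.

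We call a pair $(z,\hat z)$ of points of $\mathcal K$ a **$k$-exchange** if $z_j=z_j^*$ for all $j<k$, and $\hat z$ is obtained from $z$ by replacing $z_k$ with $z_k^*$. In this notation, the definition of Huh and Rusmevichientong reads as follows.

**Definition 3.1 (Sequential Convexity).** The function $f$ is *sequentially convex*, with decomposition $\{f_i\}$ and constant $M\ge1$, if the following conditions hold.

(a) $f=f_1+\cdots+f_n$.

(b) Each $f_i(\,\cdot\mid z^*_{i-1},\dots,z_1^*)$ is convex, has subgradient $f_i'(\,\cdot\mid z^*_{i-1},\dots,z_1^*)$, and is minimized at $z_i^*$.

(c) For every $k$-exchange $(z,\hat z)$ and every $i>k$,

$$
\max\big\{\,|f_i(z)-f_i(\hat z)|,\ |f_i'(z)-f_i'(\hat z)|\,\big\}\;\le\; M\,\big(f_k(z)-f_k(\hat z)\big).
$$

The original definition also lists the index $i=k$ in (c), which we do not need. The algorithm is theirs as well.

> **Adaptive Sequentially Convex Function Minimization**
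>
> **Initialization:** Choose any $Z^1\in\mathcal K$.
>
> **Description:** In period $t=1,2,\dots$, do the following for each coordinate $i$.
>
> - Observe an estimate $G_i^t$ with $\mathbb E[G_i^t\mid Z^t]=f_i'(Z^t)$ and $\mathbb E[(G_i^t)^2]\le B^2$, where $B>0$.
> - Set $Z_i^{t+1}=P_{\mathcal K_i}(Z_i^t-\epsilon_tG_i^t)$.

Their paper uses both $\epsilon_t=K/(B\sqrt t)$ and the constant step size $\epsilon_t=K/(B\sqrt T)$, and we allow either one. The average expected regret is

$$
R_T=\frac1T\sum_{t=1}^T\mathbb E\big[f(Z^t)-f(z^*)\big].
$$

**Theorem 3.1 (Regret for Sequentially Convex Functions).** *For every sequentially convex $f$ and every $T\ge1$,*

$$
0\;\le\;R_T\;\le\;\frac{3MBK}{2\sqrt T}\sum_{j=1}^n j\,(1+KM)^{n-j}. \tag{2}
$$

*In particular, if $KM\ge1/2$, then*

$$
0\;\le\;R_T\;\le\;\frac{2nMBK(1+KM)^{n-1}}{\sqrt T}.
$$

**Dependence on the Parameters:** The condition $KM\ge1/2$ excludes no function, because increasing $M$ preserves Definition 3.1 and does not affect the algorithm. In the inventory and capacity allocation models of Huh and Rusmevichientong, no increase is needed. There $M$ bounds a probability density supported in $[0,K]$, and so $KM\ge1$. In that range, (2) even improves the factor $2n$ in (1) to $\min\{2n,6\}$, since $\sum_{j\ge1}j\,2^{1-j}=4$.

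For all parameter values, (2) is stronger than what the original argument establishes. With $a=2BK/\sqrt T$, that argument arrives at the recursion $\Delta_i\le a+KM\sum_{k<i}\Delta_k$ for the regrets of the individual coordinates. The recursion gives $\Delta_i\le a(1+KM)^{i-1}$, so $a(1+KM)^{n-1}$ bounds $\Delta_n$, whereas it is used there as a bound on $\sum_i\Delta_i$. Once this step is corrected, the argument yields (2) with each coefficient $3j/2$ replaced by the larger number $2n$.

### 3.1 Proof of Theorem 3.1

The plan is to bound the optimality gap by first-order terms directed at $z^*$. Inequalities of this kind are known as weak quasi-convexity (Hardt et al., 2018), and Ding et al. (2024) study a variant with a separate weight for each block of variables. Weighted sums of partial gradients go back to Rosen (1965), and the passage from a pointwise inequality to a guarantee for no-regret play is familiar from Roughgarden (2015). Our contribution is the following lemma, which derives such an inequality from sequential convexity. We reset the coordinates in the same order as Huh and Rusmevichientong, and our weights can be viewed as multipliers for their recursion.

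Let $q=1+KM$, and define

$$
w_i=M\,(1+q+\cdots+q^{\,n-i})\qquad\text{and}\qquad r_i(z)=f_i'(z)\,(z_i-z_i^*).
$$

Summing the geometric series shows that $1+Kw_i=q^{\,n-i+1}$.

**Lemma 3.1 (Exchange Inequality).** *For every $z\in\mathcal K$,*

$$
f(z)-f(z^*)\;\le\;\sum_{i=1}^n w_i\,r_i(z).
$$

**Proof.** Let $H=\sum_{i}(f_i-w_ir_i)$. By (a), the claim is that $H(z)\le H(z^*)$. Every point is carried to $z^*$ by successive $k$-exchanges with $k=1,\dots,n$, so it is enough to show that an exchange never decreases $H$.

Let $(z,\hat z)$ be a $k$-exchange, and put $\delta=f_k(z)-f_k(\hat z)$. By (b), we have $0\le\delta\le r_k(z)$. In passing from $z$ to $\hat z$, the $i$th term of $H$ changes as follows.

- If $i<k$, it is unchanged.
- If $i=k$, it gains $w_kr_k(z)-\delta\ge(w_k-1)\delta$, because $r_k(\hat z)=0$.
- If $i>k$, it loses at most $M\delta+w_iKM\delta=Mq^{\,n-i+1}\delta$. This follows from (c), because $\hat z_i=z_i$ and $|z_i-z_i^*|\le K$.

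The losses total at most $M(q+\cdots+q^{\,n-k})\,\delta=(w_k-M)\delta$. Since $M\ge1$, the gain covers them. ∎

**Proof of Theorem 3.1.** We have $R_T\ge0$ because $z^*$ minimizes $f$. Under either step size rule, $\epsilon_T=K/(B\sqrt T)$ and $\sum_{t\le T}\epsilon_t\le2K\sqrt T/B$. For each $i$, conditioning on $Z^t$ and then applying Lemma 2.1 on every sample path gives

$$
\sum_{t=1}^T\mathbb E\big[r_i(Z^t)\big]
=\mathbb E\Big[\sum_{t=1}^TG_i^t\,(Z_i^t-z_i^*)\Big]
\le\frac{K^2}{2\epsilon_T}+\frac{B^2}{2}\sum_{t=1}^T\epsilon_t
\le\frac32BK\sqrt T .
$$

Lemma 3.1 now yields

$$
R_T\;\le\;\frac{3BK}{2\sqrt T}\sum_{i=1}^nw_i\;=\;\frac{3MBK}{2\sqrt T}\sum_{j=1}^nj\,q^{\,n-j},
$$

which is (2).

If $KM\ge1/2$, then $j\le\frac43q^{\,j-1}$ for all $j\ge1$. Indeed, this holds for $j=1,2$, and $(j+1)/j\le3/2\le q$ for $j\ge2$. The last sum is then at most $\frac43nq^{\,n-1}$, which gives (1). ∎

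## 4 Examples: The Need for the Two Provisos

The following examples show that neither proviso is an artifact of our proof. Both apply to either step size rule.

**Example 4.1 (Small Values of $KM$).** Let $\mathcal K=[0,K]^n$ and $f_i(z)=z_1+\cdots+z_i$, so that $z^*=0$ and $f_i'=1$. A $k$-exchange lowers each $f_i$ with $i\ge k$ by $z_k$ and changes no derivative. Hence Definition 3.1 holds with $M=1$. Take $G_i^t=1$, $B=1$ and $Z^1=(K,\dots,K)$. The first period alone gives

$$
R_T\;\ge\;\frac{n(n+1)K}{2T}.
$$

For $n=5$, $K=1/10$ and $T=1$, the regret is $1.5$, while (1) equals $1.4641$. The failure is not confined to $T=1$. If $K=1/n$, then $R_T\ge(n+1)/(2T)$, while (1) is at most $2e/\sqrt T$. Thus, for every $T$, the bound (1) fails once $n$ is large.

**Example 4.2 (Estimates with Bounded Means Only).** Let $n=1$, $\mathcal K=[0,1]$, $f(z)=z$, $M=B=1$ and $Z^1=1$. Fix $T$, and let $G_1^t=1\pm(1+\sqrt T)$ with independent fair signs. These estimates are unbiased, and their means are bounded by $B$. Since $\epsilon_t|G_1^t|\ge1$ for $t\le T$, each of $Z^2,\dots,Z^T$ equals $0$ or $1$ with equal probability. Therefore $R_T\ge1/2$, which exceeds the value $2/\sqrt T$ of (1) when $T>16$.

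## 5 Conclusion

The regret bound for sequentially convex functions follows from one exchange inequality and the classical analysis of gradient descent on an interval. Since Lemma 3.1 does not refer to the algorithm, each coordinate could instead be updated by any method with small regret against linear losses. We have not determined the smallest $c$ such that (1) holds whenever $KM\ge c$. Theorem 3.1 and Example 4.1 place it between $1/10$ and $1/2$.

## Appendix A: Proof of Lemma 2.1

Put $v_t=K^2-(x_t-x)^2\in[0,K^2]$ and $\epsilon_0=\epsilon_1$. Projecting onto $I$ cannot move a point away from $x$, so $(x_{t+1}-x)^2\le(x_t-x-\epsilon_tg_t)^2$. Expanding the square, and then using $v_t\ge0$ and $\epsilon_t\le\epsilon_{t-1}$, we obtain

$$
2g_t(x_t-x)-\epsilon_tg_t^2\;\le\;\frac{v_{t+1}-v_t}{\epsilon_t}\;\le\;\frac{v_{t+1}}{\epsilon_t}-\frac{v_t}{\epsilon_{t-1}} .
$$

Over $t=1,\dots,T$, the right-hand side sums to $v_{T+1}/\epsilon_T-v_1/\epsilon_0\le K^2/\epsilon_T$. ∎
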